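\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{When Misfit Becomes Gain:\\ Weak-to-Strong Generalization Beyond Learnable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projecting a weak teacher onto a convex class that contains the target lowers its loss by at least the misfit. The projection depends on the teacher's output at every input. We characterize the convex classes for which this gain can be obtained with a bounded number of teacher calls per prediction, however large the domain is. The answer is the same for the squared loss, the cross-entropy, and every Bregman divergence with a smooth, strongly convex generator. The whole misfit can be gained if and only if some positive fraction of it can, and if and only if every locally calibrated teacher is close to the class. These conditions hold whenever violations of the class can be witnessed on a few inputs, even if the class cannot be learned. For a balanced check of constant size and soundness $\rho$, the optimal number of calls is $\exp(\widetilde\Theta(1/\sqrt\rho))$. Merely being able to estimate the misfit, on the other hand, guarantees no gain. As a consequence, every convex property with a one-sided, finite-precision, constant-query tester is tolerantly testable with a constant number of queries, which is false for general properties.
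\end{abstract}

\section{Introduction}

In weak-to-strong generalization \cite{burns}, a student receives no ground truth. It has the predictions of a weak teacher, together with whatever it already knows about the task, and is expected to do better than that teacher. A theory of the phenomenon should say what kind of prior knowledge makes this possible, and how much supervision it takes.

Charikar, Pabbaraju and Shiragur \cite{cps} model the prior knowledge as a convex class $\F$ containing the target. For the squared loss, they show that projecting the teacher onto $\F$ gains at least the \emph{misfit}, the divergence between the teacher and its projection. Mulgund and Pabbaraju \cite{mp} extend this to Bregman divergences, and hence to classification. The projection, however, uses the teacher on the entire domain, and the finite-sample bound of \cite{cps} requires $\F$ to be small enough to learn. A small class seldom contains the target: Mulgund and Pabbaraju identify this as a significant reason why their measured gains fall short of the misfit. The classes that we can trust tend to be enormous. We may know, for instance, that the true preferences between answers come from some distribution over rankings, and nothing more.

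In this work, we determine when the misfit can be gained with bounded supervision, for arbitrary convex classes. Our student may call the teacher a bounded number of times in order to make a prediction. This covers training on a bounded number of weak labels, consulting the teacher at inference time, and any mixture of the two.

We find a single obstruction (Theorem~\ref{thm:char}): a teacher that is far from $\F$, but is calibrated given any small set of its own outputs. If there is no such teacher, the whole misfit can be gained, whatever the loss. If there is one, no positive fraction of the misfit can be guaranteed.

Our central result is that \emph{local verification removes the obstruction} (Theorem~\ref{thm:check}). Suppose that whenever a function is far from $\F$, a few of its values are likely to contradict every member of $\F$. Then a student can gain the whole misfit. No assumption is made on the complexity of $\F$. The check may even look mostly at inputs that never occur in the data, where an excellent teacher can be arbitrarily wrong. Convexity is what turns the check into a repair, since each contradiction supplies a direction that points toward all members of $\F$ at once.

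We also find the price of this conversion for balanced checks. With soundness $\rho$, about $\exp(1/\sqrt\rho)$ calls yield $99\%$ of the misfit with no additive error, and this is optimal up to logarithmic factors in the exponent (Theorems~\ref{thm:fast} and~\ref{thm:lower}). Finally, detecting an error is weaker than witnessing it. For some classes the misfit can be estimated accurately, and yet essentially none of it can be gained (Theorem~\ref{thm:sep}).

We give two applications. Every convex system of consistency axioms on relations between items supports weak-to-strong generalization, at a cost independent of the number of items. And for convex properties, one-sided testing implies tolerant testing.

\section{Related Work}

We build on the misfit inequalities of \cite{cps,mp}. Xu et al.\ \cite{xu} remove convexity and realizability from them in exchange for a residual term, and other works analyze particular models such as random features \cite{medvedev}. That an incoherent forecast is dominated by a coherent one goes back to de Finetti; see Predd et al.\ \cite{predd} for proper scoring rules and Mohri et al.\ \cite{mohri} for self-improvement. Paleka et al.\ \cite{paleka} apply local consistency corrections recursively to language model forecasters, and \cite{labelfree} corrects weak labels before training. Our question is when boundedly many calls achieve the gain of the global projection. Theorem~\ref{thm:char} is a label-free counterpart of boosting \cite{schapire}, and its calibration condition is modeled on multicalibration \cite{hkrr}.

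Tolerant testing was introduced by Parnas, Ron and Rubinfeld \cite{prr}, and $L_p$ testing by Berman et al.\ \cite{bry}. Testing implies tolerant testing for dense graph properties \cite{fn}, but Fischer and Fortnow \cite{ff} used probabilistically checkable proofs to show that it does not in general. Local repair has been studied for specific properties, such as monotonicity \cite{ss,lrv}, and for hereditary hypergraph properties \cite{at}. Those works ask for an output exactly in the class. Ours is only close to the class, but it approximates the \emph{nearest} member, and convexity is the only structure we use.

Several of our tools are standard. We use composite mirror descent \cite{duchi}, randomly sampled constraints \cite{nedic}, and accelerated Bregman methods \cite{auslender,lan} with minibatches \cite{ws}. Simulating an iterative algorithm by recursive queries is due to Parnas and Ron \cite{pr}; Yoshida \cite{yoshida} solves bounded-degree linear programs locally. Theorem~\ref{thm:lower} uses the Feynman--Kitaev clock construction \cite{kitaev}; see \cite{akp} for lower bounds on solving linear systems locally. Theorem~\ref{thm:sep} uses the Hadamard and long codes, and its last part adapts the idea of \cite{ff}.

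\section{Preliminaries}

\subsection{Notation}

Inputs lie in a finite set $\X$ with a distribution $P$. Outputs lie in a compact convex set $K\subset\R^c$. We fix a norm $\|\cdot\|$ in which $K$ has diameter at most $1$, with dual norm $\|\cdot\|_*$. For a distribution $\mu$ on $\X$, write $\ip{u}{f}_\mu:=\E_{x\sim\mu}\ip{u(x)}{f(x)}$. A \emph{class} is a nonempty closed convex set $\F\subset K^\X$, together with $\X$ and $P$. The distance to the class is
\[
\dist(f):=\min_{g\in\F}\E_{x\sim P}\|f(x)-g(x)\|\in[0,1].
\]

\subsection{Bregman Divergences}

We allow two kinds of generator $\psi$. In the first, $\psi$ is strongly convex on $K$ and $C^1$ on a neighborhood of $K$, and we put $U:=K$. In the second, $K$ is the probability simplex with the total variation norm, $\psi$ is the negative entropy, and $U$ is the set of positive probability vectors. For $h\in K$ and $z\in U$,
\[
D_\psi(h,z):=\psi(h)-\psi(z)-\ip{\nabla\psi(z)}{h-z}\ \ge\ \tfrac{\alpha}{2}\|h-z\|^2
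\]
for some $\alpha>0$. The squared loss is of the first kind. The second kind gives the KL divergence, whose differences in $z$ are those of the cross-entropy. We write $D_\mu(g,f):=\E_{x\sim\mu}D_\psi(g(x),f(x))$ and $D:=D_P$.

Fix $z_0\in U$ and let $R:=\max_{h\in K}D_\psi(h,z_0)$. By uniform continuity, for each $\epsilon>0$ there is $\ell(\epsilon)\geq 0$ with $\psi(h)-\psi(z)\le\epsilon+\ell(\epsilon)\|h-z\|$ for all $h,z\in K$.

\begin{fact}[Three-Point Inequality \cite{ct}]\label{fact:three}
Let $\phi=\chi+t\psi$, where $t>0$ and $\chi$ is convex and Lipschitz. The minimizer $z$ of $\phi$ over $K$ lies in $U$, and $\phi(z)+tD_\psi(h,z)\le\phi(h)$ for all $h\in K$.
\end{fact}

\subsection{Weak-to-strong Generalization with Few Calls}

A \emph{teacher} is any $w:\X\to U$. It is \emph{$B$-bounded} if $\E_P\|\nabla\psi(w(x))\|_*^2\le B^2$. For the first kind of generator this holds automatically with a fixed $B$. For the cross-entropy it bounds a second moment of the teacher's log-probabilities. The \emph{misfit} of $w$ is
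\[
M(w):=\min_{f\in\F}D(f,w).
\]

A \emph{$q$-call procedure} $u$ is a randomized algorithm that receives $x\in\X$, reads at most $q$ values of a function $w$, possibly adaptively, and returns a vector $u_w(x)$. It may depend on $P$ and $\F$, and we count only its calls. A \emph{student} $f$ is such a procedure with outputs in $U$. Its gain for a target $g$ is
\[
\gain(g,w):=D(g,w)-\E\,D(g,f_w),
\]
where the expectation is over the student's randomness.

The exact projection satisfies $\gain(g,w)\ge M(w)$ for all $g\in\F$ \cite{mp}. No student can guarantee more, because $g$ may be the projection itself. The gain is affine in $g$, so a guarantee for a non-convex set of targets extends to its closed convex hull. Thus nothing is lost by taking classes to be convex.

\section{Main Results}

We begin with the obstruction.

\begin{definition}[Local Calibration]
A finitely supported random pair $(W,G)\in K^\X\times\F$ is \emph{$(q,\eta)$-calibrated} if $\E\ip{u_W}{G-W}_P\le\eta$ for every $q$-call procedure $u$ whose outputs satisfy $\|u\|_*\le1$.
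\end{definition}

In words, after seeing $q$ outputs of the teacher $W$, one still cannot tell in which direction it errs at $x$. In the next theorem, all constants are uniform over the family, and so do not depend on $|\X|$.

\begin{theorem}[Characterization of Attainable Gain]\label{thm:char}
Fix $K$ and $\psi$. For any family of classes, the following are equivalent.
\begin{enumerate}
\item (Full gain) For all $\epsilon,B>0$ there is $Q$ such that every class in the family has a $Q$-call student with
\[
\gain(g,w)\ge M(w)-\epsilon\qquad\text{for all $g\in\F$ and all $B$-bounded $w$.}
\]
\item (Some gain) For every $\epsilon>0$ there is $\delta\in(0,1]$ such that, for every $B$, there is $q$ for which every class in the family has a $q$-call student with
\[
\gain(g,w)\ge\delta\,(M(w)-\epsilon)\qquad\text{for all $g\in\F$ and all $B$-bounded $w$.}
\]
\item (Calibration implies fit) For every $\epsilon>0$ there are $q$ and $\eta>0$ such that, in every class in the family, every $(q,\eta)$-calibrated pair has $\E\dist(W)\le\epsilon$.
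\end{enumerate}
Since (3) does not mention $\psi$, the full gain is attainable for one loss if and only if it is attainable for all.
\end{theorem}

\begin{proof}[Proof Sketch]
A calibrated teacher cannot be improved on average, so (2) implies (3). From (3), the minimax theorem gives a \emph{critic}: a procedure that, for any $f$ far from $\F$, proposes a direction with a small positive correlation with $g-f$ for every $g\in\F$. We repeatedly follow the critic while pulling back toward the teacher. The critic keeps the iterates near $\F$, and the pull selects the projection. See Appendices~\ref{app:boost} and~\ref{app:char}.
\end{proof}

We next give a condition that can be verified for concrete classes. For a tuple $S=(x_1,\dots,x_q)$, let
\[
\viol_S(f):=\min_{g\in\F}\max_{i}\|f(x_i)-g(x_i)\|
\]
measure how far the values of $f$ on $S$ are from being consistent with $\F$.

\begin{definition}[Checks]
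A \emph{$(q,\rho,\zeta)$-check} is a distribution over $q$-tuples $S$ such that $\E\viol_S(f)\ge\rho$ whenever $\dist(f)\ge\zeta$. A family is \emph{checkable} if for every $\zeta>0$ there are $q$ and $\rho>0$ such that each of its classes has a $(q,\rho,\zeta)$-check.
\end{definition}

\begin{theorem}[Misfit-Gain Inequality from a Check]\label{thm:check}
Let $\epsilon,B>0$ and $\Lambda:=\ell(\epsilon)+B^2/\epsilon$. If $\F$ has a $(q,\rho,\epsilon/\Lambda)$-check, then there is a nonadaptive student making at most $(q+2)^T$ calls, where
\[
T=\left\lceil\frac{4R\Lambda^2q^2}{\alpha\rho^2\epsilon^2}+\frac{\Lambda}{\epsilon}\right\rceil,
\]
such that for every $B$-bounded teacher $w$ and every $g\in K^\X$,
\[
\gain(g,w)\ \ge\ M(w)-5\epsilon-\frac{\Lambda}{\rho}\,\E\viol_S(g).
\]
The last term vanishes for $g\in\F$. In particular, every checkable family satisfies the conditions of Theorem~\ref{thm:char}.
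\end{theorem}

\begin{proof}[Proof Sketch]
A violated tuple gives a separating hyperplane, and hence a critic. This critic works under the distribution of the check, which may be unrelated to $P$. We therefore weight the pull toward the teacher at each input by the ratio of the two distributions. Where the data is absent, the student ignores the teacher and computes values of its own. See Appendix~\ref{app:check}.
\end{proof}

Realizability enters here only through the extent to which the target itself fails the check.

For checks that follow the data distribution, we can remove the additive error and determine the number of calls. In the next two theorems, $K$ is a closed interval of $\R$, possibly unbounded, and $\|\cdot\|_2$ is the norm of $L^2(P)$. A distribution over $q$-tuples is a \emph{balanced check of soundness $\rho\in(0,1]$} if a uniformly random entry of $S$ has law $P$, and for all $f\in K^\X$,
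\begin{equation}\label{eq:V}
V(f):=\E_S\inf_{g\in\F}\frac1q\sum_{i=1}^q\big(f(x_i)-g(x_i)\big)^2\ \ge\ \rho\min_{g\in\F}\|f-g\|_2^2 .
\end{equation}

\begin{theorem}[Gain with No Additive Error]\label{thm:fast}
Suppose that the following hold:
\begin{enumerate}
\item (Curvature) $\psi$ is $C^2$ and $0<\alpha\le\psi''\le\beta$ on $K$,
\item (Soundness) $\F$ has a balanced check on $q$-tuples of soundness $\rho$.
\end{enumerate}
For $\delta\in(0,1)$, let $\kappa:=\beta/(\alpha\delta\rho)$. There is a nonadaptive student making $\exp\big(O(\sqrt\kappa\log^2(2q\kappa))\big)$ calls such that
\[
\gain(g,w)\ge(1-\delta)M(w)\qquad\text{for every teacher $w$ and every $g\in\F$.}
\]
\end{theorem}

In expectation, this student is never worse than its teacher, however accurate the teacher is. The exponent is optimal up to the logarithms.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $K=\R$ with the squared loss. For every integer $m\geq 1$, there is a linear class with a balanced check on $4$-tuples of soundness $\rho=1/(16m^2)$ that has the following property. Any student, adaptive or not, with $\gain(g,w)\ge M(w)/2$ for all $w$ and all $g\in\F$ makes at least $2^{m/4-2}=2^{1/(16\sqrt\rho)-2}$ calls.
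\end{theorem}

Both proofs are in Appendix~\ref{app:fast}.

Checks are sufficient for the full gain, but not necessary. The class $\{g\in[0,1]^\X:\E g\le1/2\}$ has no small check on a large uniform domain, yet it satisfies condition (3), because a sample reveals the teacher's mean. One might therefore guess that any statistical test for misfit would do. This is false.

\begin{theorem}[Known Misfit Need Not Be Attainable]\label{thm:sep}
Let $K=[-1,1]$ with the squared loss. There are classes $\F_1,\F_2,\dots$ such that:
\begin{enumerate}
\item For every $\epsilon>0$, the misfit of any teacher to $\F_m$ can be estimated within $\epsilon$, with probability $0.9$, using a number of calls independent of $m$.
\item For every student making at most $m/2$ calls, there are $g\in\F_m$ and $w$ with $M(w)=1/4$ and $\gain(g,w)\le O(m2^{-m/4})$.
\end{enumerate}
There is also a family of classes with two-sided testers making $O_\epsilon(1)$ calls, for which $\dist(w)$ cannot be estimated within $1/5$ using a bounded number of calls.
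\end{theorem}

Here a two-sided tester accepts members of the class, and rejects functions with $\dist\ge\epsilon$, each with probability $2/3$. The proof is in Appendix~\ref{app:sep}.

\section{Applications}

\subsection{Consistency Axioms}

Fix $k$, and let $\X_n$ be the set of $k$-tuples of distinct items from $[n]$, with the uniform distribution. Classes $\F_n\subset K^{\X_n}$, $n\ge k$, form a \emph{hereditary} family if $g\circ\sigma\in\F_m$ whenever $g\in\F_n$ and $\sigma:[m]\to[n]$ is injective. This is the case for any convex axioms that are required of all items alike.

For example, $g(a,b)$ may be the probability that $a$ precedes $b$ in a random ranking. This class contains every Bradley--Terry reward model, of any architecture, and all mixtures of them. Other examples are the probabilities that two items share a cluster in a random partition, bounded pseudometrics, and correlation matrices. A student trained on $o(n)$ comparisons has seen neither item of a typical pair, so it cannot even match a perfect teacher of rankings. Calls at inference time change this.

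\begin{corollary}\label{cor:hered}
Every hereditary family is checkable. Hence, for every loss and all $\epsilon,B>0$, a gain of $M(w)-\epsilon$ over all $B$-bounded teachers is attainable with a number of calls independent of $n$.
\end{corollary}

\begin{proof}
We use a theorem of Austin and Tao \cite{at}. Let $\mathcal H$ be a hereditary property of colorings of the sets $\X_n$ by a fixed finite palette. For every $\zeta>0$ there are $m$ and $\theta>0$ such that, if $n\ge m$ and a coloring differs from every member of $\mathcal H$ on more than a $\zeta/2$ fraction of $\X_n$, then its restriction to a random $m$-subset lies outside $\mathcal H$ with probability at least $\theta$.

Let $r=\zeta/8$, and take a finite $r$-net of $K$ as the palette. Let $\mathcal H$ consist of the colorings that are everywhere within $2r$ of a member of $\F_n$. This property is hereditary. Suppose $\dist(f)\ge\zeta$, and round $f$ to the net. The result differs from each member of $\mathcal H$ on more than a $\zeta/2$ fraction of tuples, since otherwise $\dist(f)\le 3r+\zeta/2<\zeta$.

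Let $S$ list the tuples in a random $m$-subset. If $\viol_S(f)\le r$, then the rounded restriction lies in $\mathcal H$. Hence $\E\viol_S(f)\ge\theta r$. For $n<m$, let $S$ list all of $\X_n$, so that $\viol_S(f)\ge\zeta$.
\end{proof}

\subsection{Tolerant Testing of Convex Properties}

A \emph{one-sided, finite-precision tester} makes $q$ adaptive queries and sees the answers rounded to a finite set of $N\ge2$ values. For some $r>0$, it always accepts a function that is everywhere within $r$ of a member of $\F$. It rejects with probability at least $1/2$ when $\dist(f)\ge\zeta$.

\begin{corollary}\label{cor:tol}
Suppose that for every $\zeta>0$ the classes in a family have such testers, with $q,N,r$ depending only on $\zeta$. Then for every $\epsilon>0$, the value $\dist(w)$ can be estimated within $\epsilon$, with probability $0.9$, using $O_\epsilon(1)$ nonadaptive queries.
\end{corollary}

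The proof is in Appendix~\ref{app:check}. Convexity cannot be dropped, by \cite{ff}, and neither can one-sidedness, by Theorem~\ref{thm:sep}.

An exponential loss is also unavoidable for nonadaptive estimators. For monotone functions on $\{0,1\}^d$, a random edge is a balanced check of soundness $1/d$ \cite[Theorem 1.10]{ffp}, whereas nonadaptive distance estimation takes $2^{\Omega(d^{1/4})}$ queries \cite{cdlns}.

\section{Conclusion and Future Work}

A student does not have to learn a convex class in order to gain the teacher's misfit to it. Being able to check the class locally is enough. Our results concern the number of calls, assume that $P$ is known, and hold in expectation over the student's randomness. The general bounds are large, and Theorem~\ref{thm:lower} shows that exponential costs do occur. Which natural classes admit polynomially many calls? What is the right exponent for unbalanced checks? Finally, a check may use auxiliary inputs of probability zero, which act as a proof of membership. Is every family in Theorem~\ref{thm:char} approximately checkable once such inputs are added?

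\appendix
\section{Appendix}

\subsection{Boosting a Critic}\label{app:boost}

Fix $\epsilon,B>0$ and let $\Lambda=\ell(\epsilon)+B^2/\epsilon$.

\begin{lemma}\label{lem:lip}
For every $B$-bounded $w$ and every $f\in K^\X$, we have $M(w)\le D(f,w)+\Lambda\dist(f)+2\epsilon$.
\end{lemma}

\begin{proof}
Let $h\in\F$ attain $\dist(f)$. Since $K$ has diameter at most $1$, we have $\E_P\|h-f\|^2\le\dist(f)$. By Cauchy--Schwarz,
\[
D(h,w)-D(f,w)=\E_P\big[\psi(h)-\psi(f)-\ip{\nabla\psi(w)}{h-f}\big]\le\epsilon+\ell(\epsilon)\dist(f)+B\sqrt{\dist(f)}.
\]
The last term is at most $\epsilon+B^2\dist(f)/\epsilon$, and $M(w)\le D(h,w)$.
\end{proof}

\begin{lemma}\label{lem:boost}
Let $\mu$ be a distribution whose support contains that of $P$. Let $u$ be a $q$-call procedure with $\|u\|_*\le1$, let $\eta>0$, and put $T=\lceil R\Lambda^2/(\alpha\eta^2\epsilon^2)+\Lambda/\epsilon\rceil$. There is a $(q+2)^T$-call student, nonadaptive if $u$ is, with the following guarantee. If $g\in K^\X$ and $\zeta\ge0$ satisfy
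\begin{equation}\label{eq:critic}
\E\ip{u_f}{g-f}_\mu\ge\eta\,(\dist(f)-\zeta)\qquad\text{for all }f\in K^\X,
\end{equation}
then $\gain(g,w)\ge M(w)-4\epsilon-\Lambda\zeta$ for every $B$-bounded $w$.
\end{lemma}

\begin{proof}
Let $p(x)=P(x)/\mu(x)$, with $p(x)=0$ if $\mu(x)=0$. Put $\lambda=\Lambda/\eta$ and $\gamma=\lambda^2/(\alpha\epsilon)$. Start from $f_0\equiv z_0$. In round $t$, draw a fresh random seed for $u$, let $u_t$ be the function $u_{f_t}$ under that seed, and set
\begin{equation}\label{eq:update}
f_{t+1}(x):=\argmin_{z\in K}\Big\{p(x)D_\psi(z,w(x))-\lambda\ip{u_t(x)}{z}+\gamma D_\psi(z,f_t(x))\Big\}.
\end{equation}
The student draws all the seeds and a uniform $\tau\in\{1,\dots,T\}$, and returns $f_\tau(x)$. One value of $f_{t+1}$ needs one value of $w$ and at most $q+1$ values of $f_t$. Recursion therefore uses at most $(q+2)^T$ calls.

Apply Fact~\ref{fact:three} to \eqref{eq:update}, with coefficient $p(x)+\gamma$ and $h=g(x)$, and average over $\mu$:
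\begin{align*}
&D(g,f_{t+1})+D(f_{t+1},w)+\lambda\ip{u_t}{g-f_t}_\mu\\
&\qquad\le D(g,w)+\gamma\big[D_\mu(g,f_t)-D_\mu(g,f_{t+1})\big]+\big[\lambda\ip{u_t}{f_{t+1}-f_t}_\mu-\gamma D_\mu(f_{t+1},f_t)\big].
\end{align*}
By strong convexity, the last bracket is at most $\lambda^2/(2\alpha\gamma)\le\epsilon$. The seed of round $t$ is independent of $f_t$, so \eqref{eq:critic} gives
\[
\lambda\E\ip{u_t}{g-f_t}_\mu\ge\Lambda\E\dist(f_t)-\Lambda\zeta.
\]
Sum over $0\le t<T$, using $D_\mu(g,f_0)\le R$ and $\sum_{t<T}\dist(f_t)\ge\sum_{t<T}\dist(f_{t+1})-1$. After dividing by $T$,
\begin{equation}\label{eq:sum}
\E\big[D(g,f_\tau)+D(f_\tau,w)+\Lambda\dist(f_\tau)\big]\le D(g,w)+\frac{\gamma R+\Lambda}{T}+\epsilon+\Lambda\zeta .
\end{equation}
The fraction is at most $\epsilon$. Lemma~\ref{lem:lip} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

That (1) implies (2) is immediate, with $\delta=1$.

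\paragraph{(2) implies (3).}
Let $\epsilon\le1$, take $\delta$ from (2), and put $\theta=\delta\epsilon/8$. For a generator of the first kind, let $\tilde z=z$. For the negative entropy, let $\tilde z=(1-\theta)z+\theta(1/c,\dots,1/c)$. In both cases,
\[
\|\tilde h-h\|\le\theta,\qquad D_\psi(h,\tilde h)\le2\theta,\qquad D_\psi(h,\tilde z)\le D_\psi(h,z)+2\theta\qquad(h\in K,\ z\in U),
\]
and $B:=1+\sup_{z\in K}\|\nabla\psi(\tilde z)\|_*$ is finite. Take $q$ from (2) for this $B$, and put $\eta=\delta\epsilon/(4B)$.

Let $(W,G)$ be $(q+1,\eta)$-calibrated, and let $f$ be the student's output for the teacher $\tilde W$. The map $h\mapsto D(h,\tilde W)-D(h,\tilde f)$ is affine, with slope $\nabla\psi(\tilde f)-\nabla\psi(\tilde W)$. This slope is a $(q+1)$-call procedure on $W$ with dual norm at most $2B$. Hence
\begin{align*}
\delta\big(\E M(\tilde W)-\epsilon\big)&\le\E\big[D(G,\tilde W)-D(G,\tilde f)\big]+2\theta\\
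&\le\E\big[D(W,\tilde W)-D(W,\tilde f)\big]+2B\eta+2\theta\ \le\ 4\theta+2B\eta=\delta\epsilon .
\end{align*}
So $\E M(\tilde W)\le2\epsilon$. Strong convexity gives $\dist(\tilde W)^2\le2M(\tilde W)/\alpha$, and therefore $\E\dist(W)\le\epsilon+2\sqrt{\epsilon/\alpha}$. As $\epsilon$ was arbitrary, (3) follows.

\paragraph{(3) implies (1).}
Let $\zeta=\epsilon/\Lambda$, and take $q$ and $\eta\le1$ from (3) at accuracy $\zeta/3$. Let $N\subset K$ be a finite net of radius $r=\eta\zeta/3$. Consider the following game. One player picks a deterministic $q$-call procedure $u$ on $N^\X$ with $\|u\|_*\le1$. The other picks $(w,g)\in N^\X\times\F$. The first player receives
\[
\ip{u_w}{g-w}_P-\eta\,(\dist(w)-\zeta/3).
\]
Against any finitely supported mixed strategy $(W,G)$, the first player can get at least $0$. If the pair is calibrated, $u=0$ does so by (3). If it is not, some $u$ makes the expectation of the first term exceed $\eta$, while $\dist\le1$.

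The first player's pure strategies form a compact set in a finite-dimensional space, because there are finitely many decision trees and their leaf labels are bounded. The convex hull of this set is compact and consists of finite mixtures. By the minimax theorem, some randomized $u$ has expected payoff at least $0$ against every $(w,g)$.

Given $f\in K^\X$, run $u$ on the rounding $w$ of $f$ to $N$. For all $g\in\F$,
\[
\E\ip{u_w}{g-f}_P\ge\eta\,(\dist(f)-r-\zeta/3)-r\ge\eta\,(\dist(f)-\zeta).
\]
Lemma~\ref{lem:boost} with $\mu=P$ gives a gain of at least $M(w)-5\epsilon$. Its number of calls is the same throughout the family.\qed

\subsection{Proofs of Theorem~\ref{thm:check} and Corollary~\ref{cor:tol}}\label{app:check}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
Put $\zeta=\epsilon/\Lambda$. The number $\viol_S(f)$ is the distance from $(f(x_i))_i$ to a compact convex set, in the norm $\max_i\|\cdot\|$. By separation, there are vectors $a_1,\dots,a_q$, depending only on $S$ and the values of $f$ on $S$, such that $\sum_i\|a_i\|_*\le1$ and
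\[
\sum_i\ip{a_i}{h(x_i)-f(x_i)}\ge\viol_S(f)\qquad\text{for all }h\in\F.
\]
If $h$ is replaced by an arbitrary $g\in K^\X$, the sum is still at least $\viol_S(f)-\viol_S(g)$.

Draw $S$ from the check and $i$ uniformly from $\{1,\dots,q\}$. Let $\nu$ be the law of $x_i$, and put $\mu=(P+\nu)/2$. On input $x$, the critic draws $(S,i)$ conditioned on $x_i=x$, reads $f$ on $S$, and returns
\[
u_f(x):=\frac{\nu(x)}{2\mu(x)}\,a_i .
\]
If $\nu(x)=0$, it returns $0$. This is a nonadaptive $q$-call procedure with $\|u\|_*\le1$. Since $\dist\le1$, the check satisfies $\E\viol_S(f)\ge\rho(\dist(f)-\zeta)$ for every $f$. Hence
\[
\E\ip{u_f}{g-f}_\mu=\frac1{2q}\E_S\sum_i\ip{a_i}{g(x_i)-f(x_i)}\ge\frac{\rho}{2q}\Big(\dist(f)-\zeta-\frac{\E\viol_S(g)}{\rho}\Big).
\]
Apply Lemma~\ref{lem:boost} with $\eta=\rho/(2q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
A tester is a distribution over finitely many decision trees. Draw one, and let $S$ list all the inputs in it, padded by repetition to length $N^q$. Suppose that the tree rejects $f$, and that some $g\in\F$ is within $r$ of $f$ on $S$. The function equal to $f$ on $S$ and to $g$ elsewhere would then be rejected with positive probability, which is forbidden. So rejection implies $\viol_S(f)>r$, and we have an $(N^q,r/2,\zeta)$-check.

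Take $\zeta=\epsilon/2$ and build the critic as above. Run \eqref{eq:update} with the squared-loss generator and $\Lambda=2$, but replace the first term by $p(x)\|z-w(x)\|$. Fact~\ref{fact:three} now applies with coefficient $\gamma$. Let $g\in\F$ attain $\dist(w)$, and put $A:=\E\,\E_P\|f_\tau-w\|$. The derivation of \eqref{eq:sum} gives
\[
A+2\,\E\dist(f_\tau)\le\dist(w)+3\epsilon .
\]
The triangle inequality gives $A+\E\dist(f_\tau)\ge\dist(w)$. So $\E\dist(f_\tau)\le3\epsilon$ and $|A-\dist(w)|\le3\epsilon$. We estimate $A$ within $\epsilon$ from $O(1/\epsilon^2)$ independent runs at random inputs, and rescale $\epsilon$.
\end{proof}

\subsection{The Optimal Number of Calls for Balanced Checks}\label{app:fast}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Inner products are in $L^2(P)$, and inputs of probability zero are ignored. Fact~\ref{fact:three} holds on unbounded intervals as well, since strong convexity ensures that the minimizer exists.

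For a tuple $S$, let $r\in\R^q$ be the vector $(f(x_i))_i$ minus its Euclidean projection onto the closure of $\{(g(x_i))_i:g\in\F\}$. Let $G_f(x):=2\,\E[r_i\mid x_i=x]$, where $i$ is uniform. The squared distance to a closed convex set is convex, has gradient $2r$, and is at most $|r+h|^2$ after a displacement $h$. The projection also satisfies $\sum_i r_i(f(x_i)-g(x_i))\ge|r|^2$ for $g\in\F$. Averaging over $S$ and using balance,
\begin{equation}\label{eq:Vprop}
0\le V(f+h)-V(f)-\ip{G_f}{h}\le\|h\|_2^2,\qquad\ip{G_f}{f-g}\ge2V(f).
\end{equation}
Averaging $N$ independent draws of $2r_i$ given $x_i=x$ yields an unbiased estimate $\hat G_f(x)$, with
\begin{equation}\label{eq:var}
\E\|\hat G_f-G_f\|_2^2\le4V(f)/N.
\end{equation}

\emph{The student.} Put $\lambda=\alpha\kappa$, $\gamma=2\sqrt\kappa$, $s=1/(1+\gamma)$, $N=\lceil\gamma\rceil$ and $T=\lceil(1+\gamma)\log(4\kappa/\delta)\rceil$. Start from $f_0=z_0=w$, and iterate with fresh samples:
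\begin{align*}
y_t&=(1-s)f_t+sz_t,\\
z_{t+1}(x)&=\argmin_{z\in K}\big\{\lambda\hat G_{y_t}(x)z+D_\psi(z,w(x))+\gamma D_\psi(z,z_t(x))\big\},\\
f_{t+1}&=(1-s)f_t+sz_{t+1}.
\end{align*}
The student returns $z_T(x)$. Recursion computes the triple $(w(x),f_T(x),z_T(x))$ with at most $(1+qN)^T$ nonadaptive calls. Since $\kappa\ge1/\delta$, this is within the stated bound.

\emph{One round.} Write $\Delta=z_{t+1}-z_t$ and $e=\hat G_{y_t}-G_{y_t}$. As $f_{t+1}-y_t=s\Delta$, \eqref{eq:Vprop} gives
\begin{align*}
V(f_{t+1})&\le V(y_t)+\ip{G_{y_t}}{f_{t+1}-y_t}+s^2\|\Delta\|_2^2\\
&\le(1-s)V(f_t)+s\big[V(y_t)+\ip{G_{y_t}}{z_{t+1}-y_t}\big]+s^2\|\Delta\|_2^2\\
&\le(1-s)V(f_t)+s\big[-V(y_t)+\ip{G_{y_t}}{z_{t+1}-g}\big]+s^2\|\Delta\|_2^2 .
\end{align*}
Fact~\ref{fact:three} gives
\[
\lambda\ip{\hat G_{y_t}}{z_{t+1}-g}+D(z_{t+1},w)\le D(g,w)+\gamma D(g,z_t)-(1+\gamma)D(g,z_{t+1})-\tfrac{\alpha\gamma}{2}\|\Delta\|_2^2 .
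\]
Let $J(f):=D(f,w)+\lambda V(f)$ and $\Phi_t:=J(f_t)+D(g,z_t)-D(g,w)$. Combine the last two displays, using the convexity of $D(\cdot,w)$ and $s\gamma=1-s$:
\[
\Phi_{t+1}\le(1-s)\Phi_t+s\Big[-\lambda V(y_t)-\lambda\ip{e}{z_t-g}-\lambda\ip{e}{\Delta}+\big(\lambda s-\tfrac{\alpha\gamma}{2}\big)\|\Delta\|_2^2\Big].
\]
Condition on the past. The second term in the bracket has mean zero. Since $\lambda s\le\lambda/\gamma=\alpha\gamma/4$, the last two terms sum to at most $\lambda^2\|e\|_2^2/(\alpha\gamma)$. By \eqref{eq:var}, this has mean at most $\lambda V(y_t)\gamma/N\le\lambda V(y_t)$, which the first term cancels. Hence $\E\Phi_T\le(1-s)^T\Phi_0$.

Balance and strong convexity give $\Phi_0=\lambda V(w)\le\lambda\min_{h\in\F}\|w-h\|_2^2\le2\kappa M(w)$. By the choice of $T$,
\begin{equation}\label{eq:gainJ}
\gain(g,w)\ge\E J(f_T)-\tfrac\delta2M(w).
\end{equation}

\emph{Comparing $J$ with the misfit.} For $a,b\in K$,
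\[
D_\psi(a,b)=\int_b^a(\psi'(v)-\psi'(b))\,dv\ge\frac1\beta\int_b^a(\psi'(v)-\psi'(b))\psi''(v)\,dv=\frac{(\psi'(a)-\psi'(b))^2}{2\beta}.
\]
Given $f$, let $h$ be its $L^2$ projection onto $\F$. By the law of cosines, the last display and Young's inequality,
\begin{align*}
M(w)\le D(h,w)&=D(f,w)+D(h,f)+\ip{h-f}{\psi'(f)-\psi'(w)}\\
&\le\big(1+\tfrac\delta2\big)\Big[D(f,w)+\tfrac\beta\delta\|h-f\|_2^2\Big].
\end{align*}
Since $\lambda\rho=\beta/\delta$, soundness \eqref{eq:V} bounds the bracket by $J(f)$. So $J(f)\ge(1-\delta/2)M(w)$ for every $f$, and \eqref{eq:gainJ} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=2m$ and $\X=\{0,\dots,n-1\}\times\{0,1\}^{n-1}$, with $P$ uniform. View a function $f$ as a sequence of layers $f_0,\dots,f_{n-1}$, each with the normalized $L^2$ norm. For $1\le t<n$, define the orthogonal map
\[
(H_tv)(x):=\big(v(x^{t\to0})+(-1)^{x_t}v(x^{t\to1})\big)/\sqrt2,
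\]
where $x^{t\to b}$ is $x$ with bit $t$ set to $b$. Let $O_t=H_t\cdots H_1$ and $O_0=I$. The class is
\[
\F:=\{g: g_t=H_tg_{t-1}\text{ for }1\le t<n\}.
\]

\emph{The check.} Draw $(t,x)$ uniformly. If $t\ge1$, let $S$ consist of $x^{t\to0}$ and $x^{t\to1}$ in layers $t-1$ and $t$. If $t=0$, let $S$ consist of two uniform points from each of the layers $0$ and $n-1$. A random entry of $S$ is uniform on $\X$.

For an orthogonal matrix $H$, the squared distance from $(a,b)$ to the graph of $H$ is $|b-Ha|^2/2$. With $v_t=O_t^{-1}f_t$, this gives $V(f)\ge\frac1{4n}\sum_{t\ge1}\|v_t-v_{t-1}\|_2^2$. The squared distance from $f$ to $(O_tv_0)_t\in\F$ is
\[
\frac1n\sum_t\|v_t-v_0\|_2^2\le n\sum_{t\ge1}\|v_t-v_{t-1}\|_2^2\le4n^2V(f).
\]
So the check has soundness $1/(16m^2)$.

\emph{The teacher.} Let $\xi$ have independent standard Gaussian entries, and put $g_t=O_t\xi$. Let $w_t=g_t$ for $t<m$, and $w_t=0$ for $t\ge m$. The projection of $w$ is $g/2$. Hence $\E D(g,w)=1/2$ and $\E M(w)=1/4$.

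Each value of $w$ is determined by at most $2^{m-1}$ entries of $\xi$. Reveal all of these entries to the student at each call. After $Q\geq 1$ adaptive calls, the unrevealed entries are still independent standard Gaussians. The value $g_t(x)$ is a sum of $2^t$ entries with coefficients $\pm2^{-t/2}$. Its conditional variance, and hence the student's expected error there, is at least $1-\min(1,Q2^{m-1-t})$. Summing over the layers $t\ge m$,
\[
\E\gain(g,w)\le\frac1{2m}\sum_{j\ge1}\min(1,Q2^{-j})\le\frac{\log_2Q+2}{2m}.
\]
The assumed guarantee makes the left side at least $1/8$, so $\log_2Q\ge m/4-2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Let $Z=\mathbb F_2^m$, and let $\X$ be the disjoint union of $\X_1=\mathbb F_2^m$ and $\X_2=\{\pm1\}^Z$. Let $P$ be uniform on each part, with mass $1/2$ on each. For $z\in Z$, let $g_z$ equal $\chi_z(x)=(-1)^{z\cdot x}$ on $\X_1$, and $y\mapsto y_z$ on $\X_2$. These functions are orthonormal. Put
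\[
\F_m:=\Big\{\sum_zc_zg_z:\sum_z|c_z|\le1\Big\}.
\]
The norm on $K$ is half the absolute value.

\paragraph{Estimating the misfit.}
Write $w=(a,b)$ for the two parts of the teacher. Let $a_z=\E[a\chi_z]$ and $b_z=\E[b(y)y_z]$, so that $\sum_z(a_z^2+b_z^2)\le2$. Lagrange duality for the constraint $\sum_z|c_z|\le1$ gives
\[
M(w)=\|w\|_2^2-\min_{0\le\theta\le1}\Big[2\theta+\sum_zh_\theta(a_z,b_z)\Big],\qquad h_\theta(s,t):=\big(|s+t|/2-\theta\big)_+^2 .
\]
We estimate $\|w\|_2^2$ by sampling. Rounding $\theta$ up to a positive multiple of $\epsilon$ costs at most $2\epsilon$, so only finitely many $\theta>0$ matter.

For each of them, $h_\theta$ vanishes near the origin, so $h_\theta(s,t)/(s^2+t^2)$ extends continuously to $[-1,1]^2$. By Stone--Weierstrass, it is within $\epsilon$ of a polynomial in $s$, $t^2$ and $t^3$. Substituting this polynomial changes the sum by at most $2\epsilon$. It therefore suffices to estimate a fixed finite list of moments $\sum_za_z^jb_z^k$, each with $k\ge2$, or with $k=0$ and $j\ge2$.

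For $j\ge1$, the convolution power $a^{*j}(x)=\sum_za_z^j\chi_z(x)$ is the expectation of a product of $j$ values of $a$. Taking $x=0$ handles $k=0$. Likewise, $b^{*k}(y)=\sum_{A\subset Z}\hat b(A)^k\prod_{z\in A}y_z$ is the expectation of a product of $k$ values of $b$.

Let $\sigma^\pm\in\{\pm1\}^Z$ have independent entries of mean $\pm\tau$. For $k\ge2$ we have $\sum_A|\hat b(A)|^k\le1$. So, for every $y$,
\begin{equation}\label{eq:lin}
\Big|\frac{\E\,b^{*k}(y\sigma^+)-\E\,b^{*k}(y\sigma^-)}{2\tau}-\sum_zb_z^ky_z\Big|\le\tau^2 .
\end{equation}
Thus $2k$ calls give an estimate of $\sum_zb_z^ky_z$ with bias at most $\tau^2$ and magnitude at most $1/\tau$. Take $y_z=\chi_z(x)$. The choice $x=0$ handles $j=0$. For $j\ge1$, draw $x$ uniformly and multiply by an independent estimate of $a^{*j}(x)$. By orthogonality, the mean is within $\tau^2$ of $\sum_za_z^jb_z^k$. Choosing $\tau$ small and repeating proves part (1).

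\paragraph{No gain.}
Draw $z$ uniformly, and let $g=g_z$ and $w=(\chi_z,0)$. The projection of $w$ is $g_z/2$, so $M(w)=1/4$. For any student $f$, with $y$ uniform on $\X_2$,
\[
\E_z\gain(g,w)\le\tfrac12-\tfrac12\E(y_z-f_w(y))^2\le\E[y_zf_w(y)].
\]
Fix $y$ and the student's randomness. Each call reveals at most one linear equation in $z$. Given the answers, $z$ is therefore uniform on an affine subspace of dimension at least $m/2$.

Let $\mathrm{bias}(y)$ be the largest absolute average of the entries of $y$ over such a subspace. There are at most $2^{m(m+1)}$ of these subspaces, each with at least $2^{m/2}$ points. The sub-Gaussian maximal inequality gives
\[
\E[y_zf_w(y)]\le\E\,\mathrm{bias}(y)=O(m2^{-m/4}).
\]
Some $z$ does no better than this average, which proves part (2).

\paragraph{Two-sided testing does not imply estimation.}
For large $m$, fix $y^\circ$ with $\mathrm{bias}(y^\circ)\le1/10$. Let $\F'_m\subset\F_m$ use only the $g_z$ with $y^\circ_z=1$, and equip it with the uniform distribution $P'$ on $\X_1$.

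The tester estimates two quantities. The first is the misfit to $\F_m$ under $P$. The second is $\sum_{z:y_z^\circ=-1}b_z^2$, obtained from \eqref{eq:lin} at the all-ones vector and at $y^\circ$. Both vanish on $\F'_m$. Suppose both are at most $\epsilon^2$. Then $w$ is within $\epsilon$ in $L^2(P)$ of some $\sum_zc_zg_z\in\F_m$, and $\sum_z(c_z-b_z)^2\le2\epsilon^2$ by Bessel's inequality. Deleting the terms with $y^\circ_z=-1$ shows that $w$ is within $4\epsilon$ of $\F'_m$ in $L^2(P)$, and so within $6\epsilon$ in $L^2(P')$. After rescaling $\epsilon$, this is a two-sided tester with $O_\epsilon(1)$ calls.

Under $P'$, the function $(\chi_z,0)$ has distance $0$ from $\F'_m$ if $y^\circ_z=1$. Otherwise $\chi_z$ is orthogonal to the class, and the distance is at least $1/2$. An estimate within $1/5$ would therefore reveal $y^\circ_z$. With at most $m/2$ calls and uniform $z$, any guess of $y_z^\circ$ is correct with probability at most $(1+\mathrm{bias}(y^\circ))/2<2/3$.\qed

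\end{document}
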